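\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\hf}{\widehat f}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\Alg}{\mathtt{Alg}}

\title{Reversing the Loss: Instance-Optimal Refitting for Model-Free Evaluation of Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, how small a valid data-driven bound on the excess risk of empirical risk minimization (ERM) can be, and we attain this limit by black-box refitting. Our procedure retrains the model with negative weights on a random subset of the training data. For any class, bounded loss and penalty, and any independent observations in fixed or random design, $O(\log(1/\delta))$ refits give a bound at confidence $1-\delta$ that contains no unknown quantity.

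The bound is instance-optimal. Consider any other bound that is valid for independent data and tolerates inexact training, even one designed with full knowledge of the class and the distribution. If it certifies accuracy $u$ from $n$ i.i.d.\ observations, then at fixed confidence ours certifies $O(u+1/n)$ from $O(n)$ observations. For strongly convex losses over convex classes, one refit suffices and the comparison holds at the same sample size. Negative weights are necessary: on a convex least squares problem where we certify $O(\log n/n)$, every valid method that makes polynomially many refits with arbitrary labels and nonnegative weights reports at least order $n^{-1/2}$.
\end{abstract}

\section{Introduction}

The excess risk of a trained predictor tells its user how much could still be gained from more data. Learning theory bounds it through the complexity of the model class, which is rarely known for modern architectures. A hold-out set costs data, and it measures the risk without revealing the best risk in the class.

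Wild refitting \cite{W25,HS25} replaces knowledge of the class by calls to the training algorithm. One perturbs the data, retrains, and reads a bound from the change in the fit. Those two papers treat fixed design, and their bounds involve a pilot error and a localization radius that depend on the unknown target. Hu and Simchi-Levi \cite{HS25} ask for extensions to random design, to penalized ERM and to general prediction spaces.

There is also a more basic issue. When a computed bound is large, the user cannot tell whether the evaluation method was loose or whether the data support nothing better. We therefore ask:

\begin{center}
\emph{Is there one refitting procedure whose excess risk bound is always valid and,\\ on every learning problem, about as small as any valid bound can be?}
\end{center}

We show that there is. The procedure, \emph{reversed refitting}, asks the trainer to do badly on a random subset of the data while doing well on the rest. Our results are as follows.
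\begin{itemize}
\item \textbf{Validity.} Reversed refitting bounds the population excess risk of the model trained on all the data. It requires only independence and a bounded loss (Theorem~\ref{thm:valid}). Under strong convexity, a single refit gives a bound with explicit constants (Theorem~\ref{thm:one}).
\item \textbf{Instance optimality.} For every class, bounded loss and distribution, we identify a quantity, the \emph{replication gap}, that limits every valid bound (Theorem~\ref{thm:lower}). Reversed refitting attains it (Theorems~\ref{thm:opt} and~\ref{thm:same}). This is our main result.
\item \textbf{The reach of label perturbation.} One derivative-perturbed refit gives a valid bound in random design, and this bound is optimal for well-specified regression with nondegenerate noise (Theorems~\ref{thm:label} and~\ref{thm:barrier}). In general, however, no method based on polynomially many relabelings and nonnegative reweightings is optimal (Theorem~\ref{thm:sep}). This includes wild refitting, cross-validation and the bootstrap.
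\end{itemize}

\section{Related Works}

Three lines of work are relevant: refitting, data-dependent complexity measures, and limits on certification.

Wainwright \cite{W25} introduced wild refitting for the square loss. Hu and Simchi-Levi \cite{HS25} extended it to convex losses by perturbing derivatives. Their later paper \cite{HS26} reaches random design for well-specified least squares, assuming Fourier decay of the class and a covariate density bounded above and below.

Training on partly flipped labels goes back to the maximal discrepancy of Bartlett, Boucheron and Lugosi \cite{BBL02}. Local Rademacher complexities \cite{BBM05,K06} give data-dependent bounds with fast rates, and Liang, Rakhlin and Sridharan \cite{LRS15} localize by an offset. Our statistic is an unbalanced maximal discrepancy with an offset. The closest precedent for our validity argument is due to Krishnamurthy, Lyubarskaja, Brunskill and Athey \cite{KLBA}. They observe that the index with the largest error on one dataset is fixed relative to a second dataset, so a pointwise inequality yields a uniform bound. Lemma~\ref{lem:key} builds on this idea. Their excess risk application concerns a model that is independent of the second dataset, and it localizes through a sequence of constrained problems.

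On the negative side, limits on sample-based bounds appear in \cite{BMP10,GNSW24}, and limits on black-box tests in \cite{LB26}. Gollakota, Klivans and Kothari \cite{GKK23} characterize testable learning of binary classifiers by the global Rademacher complexity, with a quadratic gap between the upper and lower sample sizes. Dughmi and Pour \cite{DP26} compare learners with the error rates that can be certified from unlabeled data. Our benchmark is different, because we require validity under heterogeneous data, as advocated in \cite{W25}. This leads to a characterization with constant factors that includes fast rates and covers every bounded loss.

\paragraph{Paper Structure:} Section~\ref{sec:model} gives the model and defines certificates. Section~\ref{sec:alg} describes reversed refitting, and Section~\ref{sec:guar} states its guarantees. All proofs are in the appendices.

\paragraph{Notations:} Let $[n]=\{1,\dots,n\}$. For a sample $S=(z_1,\dots,z_n)$ and $I\subset[n]$, we write $P_Sh$ and $P_Ih$ for the averages of $h(z_i)$ over $[n]$ and over $I$. For a law $\mu$ we write $\mu h=\int h\,d\mu$, where a data-dependent $h$ is held fixed. The letter $C$ denotes a universal constant that may change between appearances.

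\section{Model: ERM with Bounded Losses}\label{sec:model}

Let $\cF$ be an arbitrary set of predictors. The loss of $f\in\cF$ at an observation $z$ is
\[
\ell_f(z)=c_f(z)+\Pen(f),\qquad c_f(z)\in[0,1],
\]
where $\Pen$ is any real-valued penalty. Predictions may be numbers, vectors, sets or distributions. We assume throughout that extrema over $\cF$ are attained by measurable selections. This is automatic for finite $\cF$, and no bound depends on the size of $\cF$.

The sample $S=(z_1,\dots,z_n)$ has an unknown product law $Q=Q_1\otimes\cdots\otimes Q_n$. \emph{Random design} is the case $Q=\mu^n$. \emph{Fixed design} is the case in which $z_i=(x_i,y_i)$ and $x_i$ is deterministic under $Q_i$. Write $Q_I=|I|^{-1}\sum_{i\in I}Q_i$. The population risk, its minimizer and the ERM predictor are
\[
R(f)=Q_{[n]}\ell_f,\qquad f^*\in\arg\min_{f\in\cF}R(f),\qquad \hf=\hf_S\in\arg\min_{f\in\cF}P_S\ell_f .
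\]
The class may be misspecified. With $\Delta_f=\ell_f-\ell_{\hf}$, the \emph{excess risk} and the \emph{empirical excess risk} are
\[
\cE(f)=R(f)-R(f^*),\qquad \hE(f)=\hE_S(f)=P_S\Delta_f .
\]

\begin{definition}\label{def:cert}
Let $K\ge1$ and $\delta\in(0,1)$. A \emph{$(K,\delta)$-certificate} for sample size $n$ is a nonnegative, possibly randomized statistic $U$ of $S$ such that, under every product law $Q$,
\[
\PP\big(\cE(f)\le U+K\hE(f)\ \text{ for all }f\in\cF\big)\ge1-\delta .
\]
\end{definition}

This is the usual form of a localized excess risk bound \cite{BBM05,K06}. It gives $\cE(\hf)\le U$, and it covers inexact training at the price of $K$ times the optimization error. We regard the \emph{slope} $K$ as a constant. A certificate may use a full description of $\cF$ and unlimited computation, and it may be designed to be small under one particular law.

Our main theorems need nothing further. The single-refit results use the following condition.

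\begin{assumption}\label{ass:B}
There is a known $B\ge1$ such that, for every law $\mu$ and every minimizer $f_\mu$ of $\mu\ell_f$,
\[
\mu(c_f-c_{f_\mu})^2\le B\,\mu(\ell_f-\ell_{f_\mu})\qquad\text{for all }f\in\cF .
\]
\end{assumption}

The standard example is the \emph{convex setting}. Here $\cF$ and $\Pen$ are convex and $c_f(x,y)=\phi(f(x),y)$, where $\phi(\cdot,y)$ is $M$-Lipschitz and $\alpha$-strongly convex on a convex set containing all predictions. Strong convexity gives $\mu(\ell_f-\ell_{f_\mu})\ge\frac\alpha2\mu\|f-f_\mu\|^2$, so the assumption holds with $B=\max\{1,2M^2/\alpha\}$.

\section{Reversed Refitting via Negative Weights}\label{sec:alg}

We access $\cF$ only through a trainer $\Alg$. Given weights $w_1,\dots,w_n$ that sum to one, it returns a minimizer of $\sum_iw_i\ell_f(z_i)$, breaking ties arbitrarily. The procedure has a subset size $k$, a parameter $b\in(1,n/k)$ and a number $m$ of rounds. Each round has two steps.

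\paragraph{Weight Construction:} Draw a uniformly random $k$-subset $T\subset[n]$ and set
\begin{equation}\label{eq:w}
w_i=\frac1{b-1}\Big(\frac bn-\frac{\mathbf 1\{i\in T\}}k\Big).
\end{equation}
These weights sum to one and are negative exactly on $T$. A small $k$ gives them a large variance, while their total negative mass stays below $1/(b-1)$. We use the first property for validity and the second for optimality.

\paragraph{Model Refitting:} Call $\Alg$ with these weights to obtain $f^\diamond$. For a nonempty $I\subset[n]$, define the \emph{reversed optimism}
\[
W_I=\max_{f\in\cF}\big\{P_I\Delta_f-b\,\hE(f)\big\}\ \ge\ 0 .
\]
The weighted objective is $(bP_S-P_T)\ell_f/(b-1)$, so $f^\diamond$ attains the maximum for $I=T$.

\begin{algorithm}[h]
\caption{Reversed Refitting}\label{alg}
\begin{algorithmic}[1]
\Require Trainer $\Alg$, sample $S$, parameters $k,b,m$.
\State Train with uniform weights to obtain $\hf$.
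\For{$j=1,\dots,m$}
\State Draw an independent uniform $k$-subset $T_j$ and form the weights \eqref{eq:w}.
\State Retrain to obtain $f_j^\diamond$, and compute $W_{T_j}=(P_{T_j}-bP_S)(\ell_{f_j^\diamond}-\ell_{\hf})$.
\EndFor
\State Output $\hf$ and $W_{T_1},\dots,W_{T_m}$.
\end{algorithmic}
\end{algorithm}

For the $0$--$1$ loss, a negative weight on a label is equivalent to a positive weight on each of the other labels, so the refit is an ordinary weighted fit. For other losses it is a stronger request, and the weighted problem may be nonconvex. Subsection~\ref{sub:label} studies what can be done without it.

The next lemma connects the refit to the population risk.

\begin{lemma}\label{lem:key}
Let $H$ be a nonempty proper subset of $[n]$, and let $a\ge b$ satisfy $\nu:=1-a|H|/n>0$. There is $f^\circ\in\cF$, depending on the data only through the observations outside $H$, such that for all $g\in\cF$,
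\begin{equation}\label{eq:key}
\nu(Q_H-P_H)(\ell_g-\ell_{f^*})+P_H\Delta_g-a\hE(g)\ \le\ W_H-(a-b)\hE(f^\circ)+\nu\xi,
\end{equation}
where $\xi=(Q_H-P_H)(\ell_{f^\circ}-\ell_{f^*})$.
\end{lemma}

Given the observations outside $H$, the term $\xi$ is a centered average of independent bounded variables. Controlling it requires no information about the complexity of $\cF$.

\section{Statistical Guarantees}\label{sec:guar}

\subsection{Evaluating the Excess Risk under Any Design}\label{sub:valid}

\begin{theorem}\label{thm:valid}
There is a universal constant $C_0$ with the following property. Let $b\ge2$ and $t=\log(40/\delta)$. Run Algorithm~\ref{alg} with $m=\lceil10t\rceil$ and $k=\lfloor n/(C_0b^4t)\rfloor$, where $n$ is large enough that $k\ge1$. Then
\[
U=3\max_{j\le m}W_{T_j}+\frac{C_0}k
\]
is a $(3b,\delta)$-certificate.
\end{theorem}

There is no pilot predictor, radius, noise level or margin parameter to choose. For fixed $b$, the remainder is of order $t/n$, although no variance condition is assumed. The refits themselves measure the fluctuations of order $n^{-1/2}$, and they include these only when they matter.

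\begin{theorem}\label{thm:one}
Suppose Assumption~\ref{ass:B} holds. Choose $k$ with $r:=n/k\ge3$, and run Algorithm~\ref{alg} with $b=r-1$ and $m=1$. Then
\[
U_1=4r\Big(W_{T_1}+\frac{5B\log(4/\delta)}k\Big)
\]
is a $(4r^2,\delta)$-certificate.
\end{theorem}

For example, take $r=3$. A random third of the data receives weight $-1/n$ and the rest receives weight $2/n$. Then $\cE(\hf)\le12W_{T_1}+180B\log(4/\delta)/n$ with probability at least $1-\delta$.

\subsection{Instance Optimality}\label{sub:opt}

Fix any law $\mu$. All probabilities in this subsection refer to i.i.d.\ sampling from $\mu$. For independent samples $S,S'\sim\mu^n$, define the \emph{replication gap}
\[
\Rep_n(L)=\max_{f\in\cF}\big\{\hE_{S'}(f)-L\,\hE_S(f)\big\}\ \ge\ 0 .
\]
It measures how far a near-minimizer for one sample can be from minimizing on a second sample. No certificate can be much smaller.

\begin{theorem}\label{thm:lower}
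For every $(K,\delta')$-certificate $U'$ for sample size $n$ and every $u\ge0$,
\[
\PP\big(\Rep_n(2K-1)>11Ku\big)\le3\,\PP(U'>u)+5\delta' .
\]
\end{theorem}

The proof uses the fact that $\mu^n$ is an exact mixture of heterogeneous product laws. Hence even a certificate tailored to $\mu$ must account for those laws. Our main theorem shows that reversed refitting attains this limit.

\begin{theorem}\label{thm:opt}
Let $U$, $b$ and $t$ be as in Theorem~\ref{thm:valid}, and let $n\ge Cb^4n_0\,t\log t$ for an integer $n_0\ge1$.
\begin{itemize}
\item[(a)] If $\PP(\Rep_{n_0}(b/2)>\eta)\le0.08$, then $U\le Cb(\eta+1/n_0)$ with probability at least $0.99$.
\item[(b)] Let $U'$ be any $(K,0.01)$-certificate for sample size $n_0$, with $K\le b/4$. Then
\[
\PP(U'\le u)\ge0.99\quad\Longrightarrow\quad \PP\big(U\le Cb\,(Ku+1/n_0)\big)\ge0.99 .
\]
\end{itemize}
\end{theorem}

Thus, at fixed slope and confidence, one procedure matches the best certificate for each class, loss and distribution. It loses constant factors in the accuracy, the slope and the sample size, and an additive $O(1/n_0)$.

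Part (a) also recovers the classical rates. Localization theory \cite{K06} gives inequalities of the form $\cE(f)\le\kappa(\hE(f)+r_{n_0})$ and $\hE(f)\le\kappa(\cE(f)+r_{n_0})$ for all $f$. If these hold with probability $0.96$, then $\Rep_{n_0}(\kappa^2)\le(\kappa^2+\kappa)r_{n_0}$ with probability $0.92$. For $b\ge2\kappa^2$, the certificate $U$ therefore attains every such rate without being told it.

Under Assumption~\ref{ass:B}, no additional observations are needed.

\begin{theorem}\label{thm:same}
In the setting of Theorem~\ref{thm:one}, let $U'$ be any $(K,\delta')$-certificate for the same sample size, with $K\le r/2$. For every $u\ge0$,
\[
\PP\Big(U_1>24r^3u+\frac{Cr^2B\log(4/\delta)}n\Big)\le14\,\PP(U'>u)+23\delta'+\delta .
\]
\end{theorem}

\subsection{What Label Perturbation Can and Cannot Certify}\label{sub:label}

Consider the convex setting with real-valued predictions. Draw independent Rademacher signs $\varepsilon_i$, set $\rho=6M$, and define
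\[
V=\max_{f\in\cF}\Big\{\frac\rho n\sum_{i=1}^n\varepsilon_i\big(f(x_i)-\hf(x_i)\big)-\hE(f)\Big\}.
\]
Computing $V$ takes one convex refit in which each loss derivative is shifted by $-\rho\varepsilon_i$. For the square loss, this is the ordinary fit to the labels $y_i+\rho\varepsilon_i/2$. It resembles Scheme~I of \cite{HS25}, with a constant amplitude in place of the pilot derivatives.

\begin{theorem}\label{thm:label}
For $n\ge6$ and a universal constant $C$, the statistic $U_{\rm lab}=192V+CB\log(16/\delta)/n$ is a $(64,\delta)$-certificate.
\end{theorem}

The next lower bound applies to statistics that are valid for just one trainer, so it involves no slope.

\begin{theorem}\label{thm:barrier}
Let $\Pen=0$, and let $\widetilde f\in\cF$ be the output of any learning rule. Suppose that $U'\ge0$ satisfies $\PP(\cE(\widetilde f)>U')\le\delta$ under every product law. Then the following hold under $\mu^n$.
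\begin{itemize}
\item[(a)] For every $\mu$, we have $\EE U'\ge\frac14\EE\big[R(\widetilde f)-P_S\ell_{\widetilde f}\big]-\delta$.
\item[(b)] Take the square loss with predictions and responses in $[0,1]$. Suppose that $\cF$ is convex and contains the regression function $f^*$, and that $\EE[\,|y-f^*(x)|\mid x]\ge\sigma>0$ almost surely. Then
\[
\EE U_{\rm lab}\le C\sigma^{-2}(\EE U'+\delta)+C\log(16/\delta)/n .
\]
\end{itemize}
\end{theorem}

Part (a) explains why optimism is the natural target of wild refitting. Even a predictor with no excess risk cannot be certified below a quarter of its train--test gap, up to $\delta$.

Without the noise condition, label perturbation can lose the rate. For the square loss, define an \emph{ordinary evaluator} as follows. It receives $S$ and makes at most $q$ adaptive calls to the trainer. Each call uses a finite dataset with arbitrary covariates, arbitrary real labels and nonnegative weights. It may evaluate the returned predictors at finitely many points, and it has no other access to $\cF$. Its output $U'$ is \emph{$\delta$-valid} if $\PP(\cE(\hf)>U')\le\delta$ for every convex class of $[0,1]$-valued functions, every exact trainer for that class, and every i.i.d.\ law on $[0,1]^2$.

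\begin{theorem}\label{thm:sep}
Let $n\ge6$, let $1\le s\le n/4$ be an integer, and let $\tau=\sqrt{s/n}$. Let $x$ be uniform on $[0,1]$, let $y=0$, and consider the convex class
\[
\cF_0=\Big\{f:[0,1]\to[0,1]\text{ Borel}:\ \sum_x(f(x)-\tau)_+\le s\Big\}.
\]
With $k=\lfloor n/3\rfloor$, we have $U_1\le C(s+\log(4/\delta))/n$ almost surely. However, there is an exact trainer for $\cF_0$ such that every $\delta$-valid ordinary evaluator satisfies
\[
\PP\Big(U'<\tfrac14\sqrt{s/n}\Big)\le\delta+qe^{-s/2}.
\]
\end{theorem}

For fixed $\delta$ and polynomial $q$, take $s=\lceil2\log(q/\delta)\rceil$. One reversed refit then certifies $O(\log n/n)$, while ordinary refits cannot go below order $n^{-1/2}$.

\section{Discussion}

We have shown that the replication gap governs the excess risk that can be certified from one dataset, and that a few reversed refits attain it. Knowledge of the model class or of the distribution improves on this only by constants and a term of order $1/n$. The method covers random design, penalties and general prediction spaces.

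The results have several limits. The lower bounds in Subsection~\ref{sub:opt} concern certificates in the sense of Definition~\ref{def:cert}. A bound that is valid only for i.i.d.\ data, or only for one exact trainer, may be smaller. The losses are bounded, and the universal constants are large. We do not know whether the factor $t\log t$ in Theorem~\ref{thm:opt} can be reduced. Finally, the guarantees rely on global optimization. A known error $e$ in the weighted problem can be handled by adding $(b-1)e$ to the computed $W_T$, but an unknown error cannot.

\appendix

\section{Useful Mathematical Tools}

\begin{lemma}\label{lem:bern}
Let $\gamma\in(0,1/2]$ and $t>0$. Each of the following holds with probability at least $1-e^{-t}$.
\begin{itemize}
\item[(a)] For independent $X_1,\dots,X_k\in[-1,1]$,
\[
\frac1k\sum_i(\EE X_i-X_i)\le\frac\gamma k\sum_iX_i^2+\frac t{\gamma k}.
\]
\item[(b)] For $v\in[-1,1]^n$ and a uniform $k$-subset $T$,
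\[
\frac1n\sum_iv_i-\frac1k\sum_{i\in T}v_i\le\frac\gamma n\sum_iv_i^2+\frac t{\gamma k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both are Chernoff bounds. For (a), the inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ gives $\EE e^{-\gamma X_i-\gamma^2X_i^2}\le e^{-\gamma\EE X_i}$. For (b), the moment generating function is at most that of sampling with replacement \cite[Theorem 4]{H63}, and $e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

\begin{lemma}[{\cite[Theorem 11]{MP09}}]\label{lem:mp}
Let $X_1,\dots,X_h$, $h\ge2$, be independent with values in an interval of length $2$. Let $\widehat v=\frac1{h-1}\sum_i(X_i-\bar X)^2$. With probability at least $1-2e^{-t}$,
\[
\EE\bar X-\bar X\le\sqrt{2\widehat vt/h}+10t/h .
\]
\end{lemma}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $Y$ and $\sigma$ be given by one of the following.
\begin{itemize}
\item[(a)] $Y$ is a centered sum of independent variables, each with values in an interval of length $\omega$, and $\sigma^2=\operatorname{Var}Y$.
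\item[(b)] $Y$ is the centered sum of $k\le N/2$ draws without replacement from $N$ numbers in an interval of length $\omega$. The numbers have variance $s^2$, and $\sigma^2=k(1-k/N)s^2$.
\end{itemize}
Then $\PP(Y\ge\sigma/10-C\omega)\ge0.45$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. The Kolmogorov distance from $Y/\sigma$ to $N(0,1)$ is at most $C'\omega/\sigma$ for a universal $C'$. This is the Berry--Esseen theorem in case (a) and its finite population version \cite{H78} in case (b). Since $\PP(N(0,1)\ge0.1)>0.46$, the claim follows when $\sigma\ge100C'\omega$. Otherwise, $\operatorname{Var}Y\le2\sigma^2$ and Chebyshev's inequality give $\PP(Y\ge-2\sigma)\ge1/2$, and $-2\sigma\ge\sigma/10-210C'\omega$.
\end{proof}

\begin{lemma}[{\cite[Section 5]{H63}}]\label{lem:ustat}
Take two independent i.i.d.\ samples, each of size at least $k$. Let $\psi\in[0,1]$ be a function of an unordered $n_0$-subsample from each, and let $\bar\psi$ be its average over all pairs of subsamples. Then $\PP(\bar\psi\ge\EE\psi+x)\le\exp(-2\lfloor k/n_0\rfloor x^2)$ for $x>0$.
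\end{lemma}

\begin{lemma}\label{lem:rad}
Let $\varepsilon\in\{\pm1\}^n$ be uniform.
\begin{itemize}
\item[(a)] (Contraction \cite{MZ03}.) For $M$-Lipschitz functions $\phi_i$ and any $\psi:\cF\to\RR$,
\[
\EE\sup_f\Big\{\psi(f)+\sum_i\varepsilon_i\phi_i(f(x_i))\Big\}\le\EE\sup_f\Big\{\psi(f)+M\sum_i\varepsilon_if(x_i)\Big\}.
\]
\item[(b)] (Convex concentration \cite{T95}.) If $F:\RR^n\to\RR$ is $\kappa$-Lipschitz and has convex sublevel sets, then $\PP(|F(\varepsilon)-\operatorname{med}F(\varepsilon)|>\kappa x)\le4e^{-x^2/16}$ for $x>0$.
\item[(c)] If $\Phi$ is convex, then $\EE\Phi(a_1\varepsilon_1,\dots,a_n\varepsilon_n)$ is nondecreasing in each $a_i\ge0$, since it is even and convex in $a_i$.
\end{itemize}
\end{lemma}

\section{Proofs in Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $p=|H|/n$, and let $f^\circ$ maximize
\[
J(f)=\nu Q_H\ell_f-a(1-p)P_{H^c}\ell_f .
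\]
This objective does not involve the observations in $H$. Since $P_H-aP_S=\nu P_H-a(1-p)P_{H^c}$, we have
\[
J(f)=\nu(Q_H-P_H)\ell_f+(P_H-aP_S)\ell_f .
\]
Subtract $\nu(Q_H-P_H)\ell_{f^*}+(P_H-aP_S)\ell_{\hf}$ from both sides of $J(g)\le J(f^\circ)$. This bounds the left side of \eqref{eq:key} by $\nu\xi+P_H\Delta_{f^\circ}-a\hE(f^\circ)$. Finally, $P_H\Delta_{f^\circ}-b\hE(f^\circ)\le W_H$.
\end{proof}

\section{Proofs in Section~\ref{sec:guar}}

Throughout, write $G=\hE(f^*)$. For any $f,g\in\cF$, the function $\ell_f-\ell_g$ takes values in an interval of length $2$, and the penalty cancels from any difference of two averages of it.

\subsection{Proofs in Subsection~\ref{sub:valid}}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $T$ be a uniform $k$-subset. Choose a conditional quantile $\Gamma=\Gamma(S)\ge0$ with
\[
\PP(W_T>\Gamma\mid S)\le0.1\le\PP(W_T\ge\Gamma\mid S).
\]
Then $\PP(\max_jW_{T_j}<\Gamma)\le0.9^m\le\delta/2$. It therefore suffices to show that, outside a set of samples of probability $\delta/2$,
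\begin{equation}\label{eq:goal}
\cE(g)\le3b\hE(g)+3\Gamma+C/k\qquad\text{for all }g\in\cF,
\end{equation}
where $C$ does not depend on $C_0$.

For the analysis, draw a uniform subset $H$ of size $h=\lfloor n/(4b)\rfloor$. For large $C_0$ we have $h\ge n/(8b)\ge2k$. We apply Lemma~\ref{lem:key} with $a=b+1$, so that $\nu\in[1/2,1]$. Put $\Gamma'=\Gamma+C_1/k$, where $C_1$ is twice the constant in Lemma~\ref{lem:anti}.

\emph{Step 1: the quantile controls all empirical variances.} Fix $S$ and $f$, and let $s_f^2$ be the variance of $\Delta_f$ under $P_S$. By Lemma~\ref{lem:anti}, with probability at least $0.45$ over $T$,
\[
P_T\Delta_f\ge\hE(f)+\frac{s_f}{15\sqrt k}-\frac{C_1}k .
\]
This event meets $\{W_T\le\Gamma\}$. Hence, for every sample $S$,
\begin{equation}\label{eq:var}
s_f\le15\sqrt k\,\big(\Gamma'+b\hE(f)\big)\qquad\text{for all }f\in\cF .
\end{equation}

\emph{Step 2: the quantile controls $W_H$.} Generate $T$ as a uniform $k$-subset of $H$. Applying Lemma~\ref{lem:anti} to the maximizer in $W_H$ gives $\PP(W_T\ge W_H-C_1/k\mid S,H)\ge0.45$. Therefore
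\begin{equation}\label{eq:WH}
\PP(W_H>\Gamma'\mid S)\le0.1/0.45<0.23 .
\end{equation}

\emph{Step 3: bounding $\xi$.} Condition on $H$ and the observations outside it, and apply Lemma~\ref{lem:mp} to the values of $\ell_{f^\circ}-\ell_{f^*}=\Delta_{f^\circ}-\Delta_{f^*}$ on $H$. Their sample variance is at most $(2n/h)(s_{f^\circ}+s_{f^*})^2$. With probability at least $1-\delta/20$, we obtain from \eqref{eq:var} that
\[
\xi\le\frac{2\sqrt{nt}}h(s_{f^\circ}+s_{f^*})+\frac{10t}h
\le240b\sqrt{\frac{tk}n}\,\big(2\Gamma'+b\hE(f^\circ)+bG\big)+\frac{80bt}n .
\]
For $C_0\ge240^2$, this implies
\begin{equation}\label{eq:xi}
\xi\le\hE(f^\circ)+G+\Gamma'+1/k .
\end{equation}
By Markov's inequality, outside a set of samples of probability $\delta/2$, inequality \eqref{eq:xi} fails with conditional probability at most $0.1$ given $S$.

\emph{Step 4: conclusion.} Fix such a sample and any $g\in\cF$. The left side of \eqref{eq:key} is an average over $H$ of fixed numbers lying in an interval of length $6$. Its mean over $H$ is
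\[
\nu\big(\cE(g)-\hE(g)+G\big)-b\hE(g).
\]
By Lemma~\ref{lem:anti}, it is at least this mean minus $C/k$ with probability at least $0.45$. Since $0.45>0.23+0.1$, some $H$ satisfies this inequality together with $W_H\le\Gamma'$ and \eqref{eq:xi}. For that $H$, Lemma~\ref{lem:key} gives
\[
\nu(\cE(g)+G)-(b+1)\hE(g)\le\Gamma'-\hE(f^\circ)+\nu\big(\hE(f^\circ)+G+\Gamma'\big)+C/k .
\]
The terms in $G$ cancel, and the coefficient of $\hE(f^\circ)$ is nonpositive. Dividing by $\nu\ge1/2$ and using $2(b+1)\le3b$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $t=\log(4/\delta)$ and $T=T_1$. Let $g$ maximize $\cE(g)-4r^2\hE(g)$, so that $g$ depends on $S$ but not on $T$. Apply Lemma~\ref{lem:key} with $H=T$ and $a=r-1/2$, for which $\nu=1/(2r)$. Since $\ell_g-\ell_{f^*}=\Delta_g-\Delta_{f^*}$, it reads
\begin{equation}\label{eq:one}
\nu Q_T(\ell_g-\ell_{f^*})+\nu P_T\Delta_{f^*}+(1-\nu)P_T\Delta_g-a\hE(g)\le W_T-\tfrac12\hE(f^\circ)+\nu\xi .
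\end{equation}

Condition on $S$. Apply Lemma~\ref{lem:bern}(b), with $\gamma=1/(2B)$, to the vectors with entries
\[
Q_i(c_g-c_{f^*}),\qquad (c_{f^*}-c_{\hf})(z_i),\qquad (c_g-c_{\hf})(z_i).
\]
By Jensen's inequality and Assumption~\ref{ass:B}, their mean squares are at most $B\cE(g)$, $BG$ and $B\hE(g)$. So with probability at least $1-3e^{-t}$,
\[
Q_T(\ell_g-\ell_{f^*})\ge\frac{\cE(g)}2-\frac{2Bt}k,\qquad
P_T\Delta_{f^*}\ge\frac G2-\frac{2Bt}k,\qquad
P_T\Delta_g\ge-\frac{2Bt}k .
\]

Next, condition on $T$ and the observations outside it. Assumption~\ref{ass:B} gives
\[
P_T(c_{f^\circ}-c_{f^*})^2\le rP_S(c_{f^\circ}-c_{f^*})^2\le2rB\big(\hE(f^\circ)+G\big).
\]
By Lemma~\ref{lem:bern}(a) with $\gamma=1/(4rB)$, with probability at least $1-e^{-t}$,
\[
\xi\le\tfrac12\big(\hE(f^\circ)+G\big)+4rBt/k .
\]
Substituting these four bounds in \eqref{eq:one} gives
\[
\tfrac\nu2\cE(g)\le W_T+a\hE(g)+(4+2\nu)Bt/k .
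\]
Multiplying by $4r$ yields $\cE(g)-4r^2\hE(g)\le U_1$. By the choice of $g$, the same holds for every $f\in\cF$.
\end{proof}

\subsection{Proofs in Subsection~\ref{sub:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Form a third sample $Z$ by taking each coordinate from $S$ or from $S'$ according to an independent fair coin. Run $U'$ once on each of $S$, $Z$ and $S'$. All three samples have law $\mu^n$. Hence, outside an event of probability $3\PP(U'>u)$, all three values are at most $u$. We now use the validity of $U'$ five times, each time discarding an event of probability at most $\delta'$.

Given $Z$, the sample $S$ has the product law with marginals $\frac12\delta_{Z_i}+\frac12\mu$, where $\delta_z$ is a point mass. The risk under this law is $\frac12(P_Z+\mu)\ell_f$. Validity under this law, and validity for $Z$ under $\mu^n$, give for all $f$
\[
\tfrac12(P_Z+\mu)(\ell_f-\ell_{\hf_Z})\le u+K\hE_S(f),\qquad \mu(\ell_{\hf_Z}-\ell_f)\le u .
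\]
Thus $\hE_Z(f)\le3u+2K\hE_S(f)$ for all $f$. The pair $(Z,S')$ has the same law as $(S,Z)$, so two more uses of validity give $\hE_{S'}(f)\le3u+2K\hE_Z(f)$ for all $f$. Taking $f=\hf_S$ in both inequalities yields
\begin{equation}\label{eq:chain}
\hE_{S'}(\hf_S)\le(3+6K)u .
\end{equation}

For the fifth use, generate $(S,S')$ by drawing $n$ i.i.d.\ pairs and ordering each pair by a fair coin, as in the symmetrization argument of \cite{VC71}. Given the pairs, $S$ has a product law whose risk is $\frac12(P_S+P_{S'})\ell_f$. Validity gives $\frac12(P_S+P_{S'})(\ell_f-\ell_{\hf_S})\le u+K\hE_S(f)$, that is,
\[
P_{S'}(\ell_f-\ell_{\hf_S})\le2u+(2K-1)\hE_S(f)\qquad\text{for all }f .
\]
Adding \eqref{eq:chain} shows that $\Rep_n(2K-1)\le(5+6K)u\le11Ku$.
\end{proof}

For the upper bounds, we convert a small replication gap into an inequality that is linear in the two samples.

\begin{lemma}\label{lem:lin}
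Suppose $\PP(\Rep_n(L)>\eta)\le\pi$, where $L\ge0$. There is a deterministic $f_0\in\cF$ such that, with $D_f=\ell_f-\ell_{f_0}$,
\[
\PP\big(\hE_S(f_0)>\eta\big)\le\pi,\qquad
\PP\Big(\max_f\,(P_{S'}-LP_S)D_f>(L+1)\eta\Big)\le2\pi .
\]
\end{lemma}

\begin{proof}
We have $\hE_{S'}(\hf_S)\le\Rep_n(L)$. By Fubini's theorem, some value $f_0$ of $\hf_S$ satisfies the first claim. When $\Rep_n(L)\le\eta$ and $\hE_S(f_0)\le\eta$, every $f$ satisfies
\[
P_{S'}D_f\le\hE_{S'}(f)\le\eta+L\hE_S(f)\le\eta+L(P_SD_f+\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) Apply Lemma~\ref{lem:lin} at sample size $n_0$, with $L=b/2$ and $\pi=0.08$. By taking the constant in the condition on $n$ large, we ensure that $k\ge C_2n_0\log m$ for any prescribed universal $C_2$. In particular, $k\ge2n_0$.

Fix a $k$-subset $T$ and let $A=T^c$. Draw independent uniform $n_0$-subsamples $S_1$ from $A$ and $S_2$ from $T$. Unconditionally, these are independent with law $\mu^{n_0}$. So each of the events
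\[
\Big\{\max_f\,(P_{S_2}-LP_{S_1})D_f>(L+1)\eta\Big\},\qquad \big\{\hE_{S_2}(f_0)>\eta\big\}
\]
has probability at most $0.16$. By Lemma~\ref{lem:ustat}, both have conditional probability at most $0.2$ given $S$, except on a set of samples of probability $2\exp(-0.0032\lfloor k/n_0\rfloor)$.

Fix a sample outside this set and any $f\in\cF$. Put $\eta'=\eta+C/n_0$. By Lemma~\ref{lem:anti}, the inequalities
\[
P_{S_2}D_f\ge P_TD_f-C/n_0,\qquad P_{S_1}D_f\le P_AD_f+C/n_0
\]
hold together with conditional probability at least $0.45^2>0.2$. They therefore hold for some pair of subsamples outside the first event. This gives
\begin{equation}\label{eq:boost1}
P_TD_f-LP_AD_f\le(L+1)\eta' .
\end{equation}
Similarly, $P_{S_2}D_f\le P_TD_f+C/n_0$ for some $S_2$ outside the second event. For that subsample, $P_{S_2}D_f\ge-\hE_{S_2}(f_0)\ge-\eta$. Hence
\begin{equation}\label{eq:boost2}
P_TD_f\ge-\eta' .
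\end{equation}
The exceptional set of samples does not depend on $f$, so \eqref{eq:boost1} and \eqref{eq:boost2} hold for all $f$ at once.

Let $\theta=k/n\le1/2$. By \eqref{eq:boost2},
\[
(1-\theta)P_AD_f=P_SD_f-\theta P_TD_f\le\hE(f)+\theta\eta',
\]
so $P_AD_f\le2\hE(f)+\eta'$. Using \eqref{eq:boost1} for $f$ and \eqref{eq:boost2} for $\hf$, we obtain
\[
P_T\Delta_f=P_TD_f-P_TD_{\hf}\le2L\hE(f)+(2L+2)\eta' .
\]
Thus $W_T\le(b+2)\eta'$. For large $C_2$, a union bound over the $m$ rounds has total failure probability at most $0.01$. Since $C_0/k\le C_0/n_0$, part (a) follows.

(b) The replication gap is nonincreasing in $L$, and $2K-1\le b/2$. Theorem~\ref{thm:lower} therefore gives $\PP(\Rep_{n_0}(b/2)>11Ku)\le0.03+0.05$. Apply (a) with $\eta=11Ku$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
The statistic $U'$ is also an $(r/2,\delta')$-certificate. By Theorem~\ref{thm:lower}, Lemma~\ref{lem:lin} applies with
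\[
L=b=r-1,\qquad \eta=6ru,\qquad \pi=3\PP(U'>u)+5\delta' .
\]

Write $T=T_1$ and $t=\log(4/\delta)$. Draw fresh samples $J\sim\mu^k$ and $J'\sim\mu^{n-k}$. Let $S_1$ consist of $J$ and the observations outside $T$. Let $S_2$ consist of $J'$ and the observations in $T$. Then $S_1$ and $S_2$ are independent with law $\mu^n$, and $b=r-1$ gives the identity
\[
P_{S_2}-bP_{S_1}=(P_T-bP_S)+(1-1/r)(P_{J'}-P_J).
\]

Let $X=\max_f(P_T-bP_S)D_f$, and let $f$ attain this maximum. Given $(S,T)$, the variable $(P_{J'}-P_J)D_f$ is a centered sum of independent terms with ranges at most $2/k$. By Lemma~\ref{lem:anti}, it is at least $-C/k$ with probability at least $0.45$. Lemma~\ref{lem:lin} then gives
\[
0.45\;\PP(X>6r^2u+C/k)\le2\pi .
\]

Finally, $W_T=X+P_T\Delta_{f_0}-b\hE(f_0)$. By Lemma~\ref{lem:bern}(b) and Assumption~\ref{ass:B}, we have $P_T\Delta_{f_0}\le\frac32\hE(f_0)+2Bt/k$ with probability at least $1-\delta$. Since $b\ge2$, it follows that $W_T\le6r^2u+CBt/k$ outside an event of probability $4.5\pi+\delta$. Substituting this in $U_1$ proves the claim.
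\end{proof}

\subsection{Proofs in Subsection~\ref{sub:label}}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Let $t=\log(16/\delta)$. Apply Theorem~\ref{thm:one} at level $\delta/4$ with $k=\lfloor n/3\rfloor$, so that $r\in[3,4]$. Outside a set of samples of probability $\delta/2$, its conclusion holds with conditional probability at least $1/2$ over $T$. Also $W_T\le3\EE_TW_T$ with conditional probability at least $2/3$. For these samples we therefore have
\begin{equation}\label{eq:avg}
\cE(f)\le64\hE(f)+48\,\EE_TW_T+CBt/n\qquad\text{for all }f .
\end{equation}
We condition on $S$ for the rest of the proof.

\emph{Step 1: $\EE_TW_T\le\EE_\varepsilon V$.} Define the convex function
\[
\Phi(a)=\max_f\Big\{\sum_ia_i(c_f-c_{\hf})(z_i)-\hE(f)\Big\}.
\]
Draw distinct indices $i_1,\dots,i_k,j_1,\dots,j_k$ uniformly, and let $T=\{i_1,\dots,i_k\}$. Put $\lambda=(1-k/n)/k$, which is at most $3/n$, and let $e_i$ be the coordinate vectors. We have $b-1\ge1$ and $P_T-P_S=(1-k/n)(P_T-P_{T^c})$. Hence
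\begin{align*}
\EE_TW_T&\le\EE\,\Phi\Big(\lambda\sum_l(e_{i_l}-e_{j_l})\Big)
=\EE\,\Phi\Big(\lambda\sum_l\varepsilon_l(e_{i_l}-e_{j_l})\Big)\\
&\le\EE\,\Phi\Big(2\lambda\sum_l\varepsilon_le_{i_l}\Big)\le\EE\,\Phi(6\varepsilon/n)\le\EE_\varepsilon V .
\end{align*}
The steps use, in order, Jensen's inequality, exchangeability within pairs, convexity, Lemma~\ref{lem:rad}(c) and Lemma~\ref{lem:rad}(a).

\emph{Step 2: concentration of $V$.} The argument is in the spirit of \cite{BM11}. View $V$ as a convex function of $\varepsilon\in\RR^n$, and let $f^\sharp$ attain $V(\varepsilon)$. The objective is $\alpha$-strongly concave in the empirical norm and vanishes at $\hf$. Hence $V(\varepsilon)\ge\frac\alpha2P_S(f^\sharp-\hf)^2$. By the Cauchy--Schwarz inequality,
\[
V(\varepsilon)-V(\varepsilon')\le\kappa\sqrt{V(\varepsilon)}\,\|\varepsilon-\varepsilon'\|_2,\qquad \kappa^2=\frac{2\rho^2}{\alpha n}\le\frac{36B}n .
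\]
So $\sqrt V$ is $\kappa$-Lipschitz and has convex sublevel sets. Let $v$ be its median. Lemma~\ref{lem:rad}(b) gives $\EE_\varepsilon V\le2v^2+C\kappa^2$. It also gives $v\le\sqrt V+C\kappa\sqrt t$ with probability at least $1-\delta/2$. On that event, $\EE_\varepsilon V\le4V+CBt/n$. Combine this with Step 1 and \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
(a) Let $e_{\rm tr}=\EE P_S\ell_{\widetilde f}$ and $e_{\rm te}=\EE\,\mu\ell_{\widetilde f}$ under $\mu^n$. Excess risks lie in $[0,1]$, so $\EE\cE(\widetilde f)\le\EE U'+\delta$ under every product law.

Take the exchangeable pair $(S,Z)$ from the proof of Theorem~\ref{thm:lower}. Given $Z$, the risk is $\frac12(P_Z+\mu)\ell_f$. Its expectation at the predictor trained on $S$ is $\frac14e_{\rm tr}+\frac34e_{\rm te}$. Its expectation at the predictor trained on $Z$ is $\frac12e_{\rm tr}+\frac12e_{\rm te}$. The difference is a lower bound on the expected excess risk, so $\frac14(e_{\rm te}-e_{\rm tr})\le\EE U'+\delta$.

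(b) Validity under products of point masses gives $\EE\hE(\widetilde f)\le\EE U'+\delta$. Together with (a), this yields
\[
\EE G=R(f^*)-\EE P_S\ell_{\hf}\le e_{\rm te}-e_{\rm tr}+\EE\hE(\widetilde f)\le5(\EE U'+\delta).
\]
It remains to show that $\EE V\le C\sigma^{-2}\EE G$. Let $h$ range over $\cF-f^*$, and set
\[
\Psi=\EE\max_h\Big\{\frac\rho n\sum_i\varepsilon_ih(x_i)-\frac12P_Sh^2\Big\}.
\]
Convexity gives $\hE(f)\ge P_S(f-\hf)^2$ for all $f$, and therefore $\hE(f)\ge\frac12P_S(f-f^*)^2-G$. Hence $\EE V\le\Psi+\EE G$.

Let $\zeta_i=y_i-f^*(x_i)$, so that $G=\max_h\{\frac2n\sum_i\zeta_ih(x_i)-P_Sh^2\}$. Given the covariates, generate $\zeta_i$ by applying its quantile function to a uniform variable on $[0,1]$. Let $\varepsilon_i=\pm1$ record whether that variable exceeds $1/2$. Since $\zeta_i$ is centered, $\EE[\zeta_i\mid\varepsilon_i]=a_i\varepsilon_i$, where
\[
a_i=\EE|\zeta_i-\operatorname{med}\zeta_i|\ge\tfrac12\EE|\zeta_i|\ge\sigma/2 .
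\]
Jensen's inequality and Lemma~\ref{lem:rad}(c) now give
\[
\EE G\ge\EE\max_h\Big\{\frac\sigma n\sum_i\varepsilon_ih(x_i)-P_Sh^2\Big\}\ge\frac{\sigma^2}{2\rho^2}\Psi .
\]
The last step replaces $h$ by $\sigma h/(2\rho)$, which belongs to $\cF-f^*$ by convexity. Since $\rho=12$ and $\sigma\le1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Every empirical minimizer vanishes on the sample, whose covariates are almost surely distinct. For $f\in\cF_0$ we have $f^2\le2\tau^2+2(f-\tau)_+$. So $W_T\le2\tau^2+2s/k$. Assumption~\ref{ass:B} holds with $B=4$, and the first claim follows.

For the second claim we hide a random set from the evaluator, as in oracle lower bounds for submodular optimization \cite{SF11}. Let $\Alg_0$ be any exact trainer for $\cF_0$ that returns the zero function when all labels are zero.

\emph{Step 1: a second problem.} Draw $N$ independent uniform points of $[0,1]$, called support points. Mark each independently with probability $\tau/2$, and let $H$ be the marked set. Let the covariate be uniform on the support points, let $y=0$, and set
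\[
\cF_1=\operatorname{conv}\big(\cF_0\cup\{f:0\le f\le\mathbf 1_H\}\big).
\]
Define an exact trainer $\Alg_1$ for $\cF_1$ as follows. On an unweighted dataset of $n$ distinct support points with zero labels, it returns the indicator of the marked points outside that dataset. On any other dataset, it returns the answer of $\Alg_0$ if that answer is optimal over $\cF_1$, and an arbitrary minimizer otherwise. In this problem, $\cE(\hf)\to\tau/2$ in probability as $N\to\infty$. Validity therefore forces
\begin{equation}\label{eq:world}
\PP(U'<\tau/4)\le\delta+o(1)\qquad\text{in the second problem.}
\end{equation}

\emph{Step 2: coupling.} With probability $1-o(1)$, no support point is sampled twice. Given this event, $S$ has its law in the first problem, and it is independent of the marks and of the unsampled support points. Run the evaluator on $S$ against $\Alg_0$. The transcript is independent of the marks, and almost surely it contains no unsampled support point. The function $\mathbf 1_{H\setminus S}$ then vanishes at every point in the transcript. So the run against $\Alg_1$ has the same transcript, provided that each answer of $\Alg_0$ is also optimal over $\cF_1$.

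\emph{Step 3: one call.} Consider a call with answer $f$. Let $-v$ be the gradient of its convex objective with respect to the values of $f$ at the queried covariates, extended by zero elsewhere. By first-order optimality, $f$ maximizes $\sum_xv(x)g(x)$ over $g\in\cF_0$. It remains optimal over $\cF_1$ if $\sum_{x\in H}v(x)_+$ does not exceed this maximum.

Let $v_1\ge\dots\ge v_n\ge0$ be the positive parts of $v$ at the sample points, and let $\chi_i\in\{0,1\}$ be the corresponding marks. The maximum over $\cF_0$ is at least $\sum_{i\le s}v_i+\tau\sum_{i>s}v_i$. So optimality can fail only if
\[
\sum_{i>s}(\chi_i-\tau)v_i>\sum_{i\le s}(1-\chi_i)v_i .
\]
This is impossible when $v_s=0$. Otherwise, rescale so that $v_s=1$. The inequality then implies
\[
\sum_{i>s}(\chi_i-\tau)v_i-\sum_{i\le s}(1-\chi_i)>0 .
\]
For $i>s$ we have $v_i\in[0,1]$, and hence $\EE e^{(\chi_i-\tau)v_i}\le\exp\big(\tau v_i(\tfrac{e-1}2-1)\big)\le1$. For $i\le s$, since $\tau\le1/2$, we have $\EE e^{-(1-\chi_i)}\le\frac14+\frac3{4e}\le e^{-1/2}$. By independence and Markov's inequality, optimality fails with probability at most $e^{-s/2}$.

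A union bound over the $q$ calls shows that the two transcripts differ with probability at most $qe^{-s/2}+o(1)$. Combine this with \eqref{eq:world} and let $N\to\infty$.
\end{proof}

\end{document}
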